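# Approximate Answer Counting and the Limits of Structural Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feier, Lutz, and Przybyłko classify exact answer counting under guarded TGDs by computable structural measures, and they ask whether treewidth gives such a classification for approximate counting. We show that, unless parameterized Clique has a randomized fpt algorithm, *no computable measure* characterizes the query classes whose answers can be counted approximately in fpt time at every fixed accuracy. Under the randomized exponential time hypothesis, it is moreover undecidable whether a single query has an approximation scheme that runs in time linear in the data, or within any other fixed polynomial. Both results hold for unions of two conjunctive queries with equality atoms. They also hold for equality-free conjunctive queries under one fixed guarded ontology with a non-full data schema. For FPTRASes we do not exclude a computable measure, but under the first hypothesis their existence is undecidable for families of one explicit shape. For plain conjunctive queries, under the hyperclique hypothesis, it is undecidable whether the exponent of approximate counting is below a given integer.

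## 1. Introduction

A recurring theme in database theory is that tractability can be read off the query. One computes a number, such as the treewidth of the core, and a class of queries is fixed-parameter tractable exactly when this number is bounded on the class. For counting the answers to unions of conjunctive queries (UCQs) of bounded relational arity, such a result is due to Chen and Mengel [CM16], with refinements by Dell et al. [DRW19]. Feier, Lutz, and Przybyłko [FLP23] extend it to guarded tuple-generating dependencies (TGDs), used either as constraints or as ontologies over the full data schema. Their measures are intricate, but they are computable.

For approximate counting, Section 8 of [FLP23] gives a simpler sufficient condition. Bounded treewidth modulo equivalence yields a fixed-parameter tractable randomized approximation scheme (FPTRAS), for any data schema. The authors leave a matching lower bound open, and they suggest that interactions between the disjuncts of a UCQ do not matter for approximation.

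In this article, we show that the disjuncts do interact, and that the interaction is undecidable. An approximation algorithm may ignore a hard disjunct whenever an easy disjunct has far more answers. Whether this happens on all large databases can encode the word problem for groups.

Our first result concerns schemes that run in fpt time for every fixed accuracy. For every computable measure, we construct a class of queries on which the measure gives the wrong verdict. Either the measure is unbounded and there is a deterministic scheme that is linear in the data, or the measure is bounded and approximation within 25% is W[1]-hard. This statement uses no complexity assumption. Our second result concerns the meta problem for single queries. Under the randomized exponential time hypothesis (ETH), no algorithm separates the queries that can be approximated in linear time from those that cannot be approximated in time $O(\|D\|^c)$, however large the constant $c$ is.

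Both results hold without an ontology, for UCQs with two disjuncts and equality atoms on answer variables, as admitted in [FLP23]. Disjunction and equality can both be traded for one fixed guarded ontology with a non-full data schema.

We prove two further conditional undecidability results. One is for FPTRASes, whose dependence on the accuracy must be polynomial of a degree that does not depend on the query. The other is for conjunctive queries (CQs) with neither equality nor an ontology. In these two settings we do not rule out a computable measure.

**Related Work.** Treewidth characterizes approximate counting for bounded-arity classes of CQs that are defined by their hypergraphs [ACJR21, FGRZ22]. It also does so for quantifier-free classes that contain certain grids [BŽ20]. For exact counting, Focke et al. [FGRZ24] study whether a given quantifier-free UCQ can be counted in linear time. Under a fine-grained hypothesis, that problem is NP-hard but decidable. We know of no earlier undecidability result for the approximability of such queries.

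Comparing counts exactly is the bag containment problem. It is undecidable for UCQs [IR95] and, as shown recently, for CQs [Bag26a, Bag26b]. Containment gives no rate at which one count falls behind the other, and such a rate is what an approximation algorithm needs.

Our tools have several sources. Comparing counts through entropy follows Kopparty and Rossman [KR11]. Our encoding of groups is a version of the partial Dowling geometries of Kühne and Yashfe [KY22]. Yashfe [Yas25] combines these with the Ahlswede–Körner lemma to show that membership in the almost entropic cone is undecidable, and Lemma 4.5 below adapts his idea. We prove that lemma directly, since we need a computable rate in the negative case to go with exact finite solutions in the positive case.

## 2. Preliminaries

**Databases and Queries.** A database $D$ is a finite set of facts, with set of constants $\mathrm{adom}(D)$ and size $\|D\|$. A CQ is an existentially quantified conjunction of relational atoms and of equalities between answer variables. A UCQ is a disjunction of CQs with the same answer variables. We write $\#q(D)$ for the number of answers to $q$ on $D$. For a CQ $p$, let $p^j$ be the conjunction of $j$ variable-disjoint copies of $p$, so that $\#p^j(D)=\#p(D)^j$. For $k\ge2$, we use the Boolean CQ
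$$\kappa_k=\exists y_1\cdots\exists y_k\ \bigwedge_i A(y_i)\wedge\bigwedge_{i<j}E(y_i,y_j).$$

An ontology-mediated query (OMQ) is a triple $(\mathcal O,\mathbf S,q)$ of a finite set of TGDs, a data schema, and a UCQ. We only need TGDs with a single body atom and no existential quantifiers. These are guarded. The answers on an $\mathbf S$-database are then the answers to $q$ on its closure under $\mathcal O$.

**Approximation.** An *$\varepsilon$-approximation* of a number $a\ge0$ is a number in $[(1-\varepsilon)a,(1+\varepsilon)a]$. An *approximation scheme* for a query, or for a class of queries, takes $Q$, $D$, and $\varepsilon\in(0,1)$ and returns an $\varepsilon$-approximation of $\#Q(D)$ with probability at least $3/4$. We assume that $1/\varepsilon$ is an integer. For computable $f$, the scheme is

- a *fixed-accuracy scheme* if it runs in time $f(\|Q\|,1/\varepsilon)\cdot\|D\|^{O(1)}$;
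- an *FPTRAS* if it runs in time $f(\|Q\|)\cdot(\|D\|/\varepsilon)^{O(1)}$.

We use a RAM with logarithmic word size, and constants are integers of magnitude $O(\|D\|)$.

**Hypotheses.** All three hypotheses refer to randomized algorithms with bounded error.

- **(H1)** Parameterized Clique has no fpt algorithm.
- **(H2)** For every $c$ there is a $k$ such that $k$-cliques in $n$-vertex graphs cannot be detected in time $O(n^c)$. This follows from the randomized ETH [CHKX06].
- **(H3)** For all $k\ge4$ and $\delta>0$, $k$-cliques in 3-uniform hypergraphs on $n$ vertices cannot be detected in time $O(n^{k-\delta})$. This is the hyperclique hypothesis [LVW18].

**Entropy.** A *polymatroid* on a finite set $U$ is a monotone submodular function $h:2^U\to\mathbb R$ with $h(\emptyset)=0$. We write unions by juxtaposition, and put $h(X\mid Y)=h(XY)-h(Y)$ and $\mathrm{cl}(Y)=\{u : h(u\mid Y)=0\}$. Then $\mathrm{cl}$ is a closure operator with $h(\mathrm{cl}(Y))=h(Y)$. By submodularity,
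$$W\subseteq\mathrm{cl}(X)\cap\mathrm{cl}(Y)\quad\text{implies}\quad h(W)\le h(X)+h(Y)-h(XY).\tag{1}$$

A polymatroid is *entropic* if it lists the joint entropies of finite-valued random variables, and *almost entropic* if it is a limit of entropic ones. Logarithms are binary. We use the following form of the Ahlswede–Körner lemma.

**Theorem 2.1** ([MMRV02, Lemma 5]; [BBFP20, Proposition 3.6]). *Let $h$ be almost entropic on $U$ and let $X,Y,Z\subseteq U$. Then $h$ has an almost entropic extension by one new element $t$ such that*
$$h(t\mid XY)=0\quad\text{and}\quad h(W\mid t)=h(W\mid Z)\ \text{ for } W\in\{X,Y,XY\}.$$

We call the addition of such a $t$ an *AK step* for $(X,Y,Z)$.

## 3. Problems Studied and Main Results

We start with an example of how one disjunct can make another irrelevant.

**Example 3.1.** Let $q_k(x_0,\dots,x_{k+1})$ be
$$\Big(B(x_0)\wedge\bigwedge_{i\ge1}A(x_i)\Big)\ \vee\ \Big(A(x_0)\wedge\bigwedge_{i\ge1}x_i=x_0\wedge\exists y\,B(y)\wedge\kappa_k\Big).$$
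Suppose that $B$ is non-empty and that $A$ has $n$ elements. The first disjunct has at least $n^{k+1}$ answers, and the second has at most $n$. If $n^k\ge1/\varepsilon$, we may ignore the second. Otherwise, $\kappa_k$ can be evaluated by trying fewer than $1/\varepsilon$ assignments. Thus $\{q_k : k\ge2\}$ has a deterministic fully polynomial scheme.

Testing whether a given tuple is an answer is nevertheless W[1]-hard for this class. By [BDF+20], its treewidth modulo equivalence is therefore unbounded unless FPT = W[1]. So the lower bound proposed in [FLP23] fails.

One might hope to account for such examples with a better measure. To state our results, we use two query languages:

- $\mathbb U$ consists of the unions of two CQs whose relation symbols have arity at most 3.
- $\mathbb O$ consists of the OMQs $(\mathcal O_0,\mathbf S_0,q)$ with $q$ an equality-free CQ. The guarded ontology $\mathcal O_0$ and the non-full data schema $\mathbf S_0$ are fixed in Section 6.2.

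**Theorem 3.2.** *Let $\mathbb L\in\{\mathbb U,\mathbb O\}$ and let $\mu:\mathbb L\to\mathbb N$ be computable. There is a decidable class $\mathbb Q\subseteq\mathbb L$ for which one of the following holds.*

1. *$\mu$ is unbounded on $\mathbb Q$, and $\mathbb Q$ has a deterministic approximation scheme with running time $f(\|Q\|)\cdot\|D\|\cdot\varepsilon^{-f(\|Q\|)}$, where $f$ is computable.*
2. *$\mu$ is bounded on $\mathbb Q$, and parameterized Clique fpt-reduces to computing $\frac14$-approximations for $\mathbb Q$.*

*Hence, under (H1), there is no computable measure whose boundedness characterizes the decidable subclasses of $\mathbb L$ that have a fixed-accuracy scheme.*

For a single query, the natural question is the exponent of its data complexity.

**Theorem 3.3.** *Assume (H2), and fix $\mathbb L\in\{\mathbb U,\mathbb O\}$ and $c\ge1$. No decidable set contains all $Q\in\mathbb L$ of the first kind below and none of the second.*

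1. *$Q$ has a deterministic approximation scheme with running time $O(\|D\|\cdot\varepsilon^{-b})$ for some $b$.*
2. *No randomized algorithm computes $\frac14$-approximations of $\#Q(D)$ in time $O(\|D\|^c)$.*

*In particular, it is undecidable whether $Q$ has a scheme with running time $\|D\|^c\cdot\mathrm{poly}(1/\varepsilon)$.*

The next result is about FPTRASes. Questions about classes that are given by arbitrary programs are undecidable for trivial reasons, so we consider classes of one fixed shape.

**Theorem 3.4.** *Assume (H1). Given quantifier-free CQs $p$ and $r$ with the same answer variables, equality atoms allowed, it is undecidable whether $\{r^k\vee(p^k\wedge\kappa_k) : k\ge2\}$ has an FPTRAS. Relation symbols of arity at most 3 suffice.*

Our last result needs no disjunction, no equality, and no ontology.

**Theorem 3.5.** *Assume (H3). Given an equality-free CQ $q$ and an integer $c$, it is undecidable whether, for some $\delta>0$, $q$ has an approximation scheme with running time $O(|\mathrm{adom}(D)|^{c-\delta}\cdot\varepsilon^{-2})$. Relation symbols of arity at most 4 suffice.*

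## 4. From Word Problems to Functional Dependencies

### 4.1. An Inseparable Pair

A *presentation* $\Pi=(\Sigma,T)$ consists of a finite alphabet $\Sigma$ with two distinguished letters $e\ne z$, and a set $T\subseteq\Sigma^3$ that contains $(e,a,a)$ and $(a,e,a)$ for all $a\in\Sigma$. A triple $(a,b,c)$ stands for the equation $ab=c$. We call $\Pi$

- *collapsing* if the word $z$ can be rewritten into $e$ using these equations in either direction;
- *representable* if, for some $d\ge1$, there are matrices $M_a\in\mathbb F_3^{d\times d}$ with $M_e=I$, $M_z=-I$, and $M_aM_b=M_c$ for all $(a,b,c)\in T$.

Both properties are semi-decidable, and they exclude each other.

**Lemma 4.1.** *Every decidable set that contains all collapsing presentations contains a representable one.*

Results of this type go back to Slobodskoi [Slo81] and Kharlampovich [Kha83]. We derive the exact form that we need from two published theorems.

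For a ring $R$, the Steinberg group $\mathrm{St}_4(R)$ has generators $g_{ij}(\rho)$ for distinct $i,j\in\{1,\dots,4\}$ and $\rho\in R$. Its relations are

- $g_{ij}(\rho)g_{ij}(\rho')=g_{ij}(\rho+\rho')$;
- $[g_{ij}(\rho),g_{jl}(\rho')]=g_{il}(\rho\rho')$ for distinct $i,j,l$;
- $[g_{ij}(\rho),g_{lm}(\rho')]=1$ for $j\ne l$ and $i\ne m$.

Elementary $4\times4$ matrices over $R$ satisfy these relations.

**Theorem 4.2.**

1. ([Gur66, GL84]) *Consider implications $\bigwedge_l u_l=v_l\to u=v$ between equations of non-empty words. No decidable set contains all implications that hold in every semigroup and none that fails in some finite semigroup.*
2. ([KM99]) *If $R$ is a finitely presented ring, then $\mathrm{St}_4(R)$ is finitely presented.*

*Proof of Lemma 4.1.* Let $R$ be the free ring $\mathbb Z\langle\pi,\sigma,\tau\rangle$. Fix a finite presentation of $\mathrm{St}_4(R)$, together with words for the elements $g_{ij}(\rho)$ with $\rho\in\{1,\pi,\sigma,\tau\}$. Using the Steinberg relations, we can then compute a word for any $g_{ij}(\rho)$.

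Take an implication over the letters $a_0,\dots,a_{m-1}$. For a word $w$, obtain $\hat w\in R$ by replacing each $a_i$ with $\pi\tau^i\sigma\tau^{m-i}\pi$. Let $G$ be $\mathrm{St}_4(R)$ with the additional relations $g_{ij}(\hat u_l-\hat v_l)=1$ for all $i\neq j$ and all $l$. Put $g=g_{12}(\hat u-\hat v)$. Adjoin a generator $t$ with $t^2=1$, and put $z=tgtg$. We turn this group presentation into a presentation $\Pi$ in our sense by adding letters for the identity, for inverses, and for all prefixes of the relators and of $tgtg$.

Suppose that the implication holds in all semigroups. The elements $\rho$ for which all $g_{ij}(\rho)$ are trivial in $G$ form a two-sided ideal. This ideal contains every $\hat u_l-\hat v_l$, and hence $\hat u-\hat v$. Thus $g=1$ and $z=1$, so $\Pi$ is collapsing.

Now suppose that the implication fails in a finite semigroup. Adjoin an identity to the semigroup, and let $B$ be its monoid ring over $\mathbb F_2$. Map $R$ to $B^{m\times m}$ by
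$$\pi\mapsto E_{00},\qquad\sigma\mapsto\mathrm{diag}(a_0,\dots,a_{m-1}),\qquad\tau\mapsto\sum_iE_{i,\,i+1\bmod m},$$
where the $E_{ij}$ are the matrix units. This sends $\hat w$ to $wE_{00}$. Elementary matrices therefore give a homomorphism from $G$ to a finite group in which $g$ has order exactly 2.

In the regular representation of that group over $\mathbb F_3$, $g$ swaps the basis vectors in pairs. Let $t$ act diagonally, by $1$ on one vector of each pair and by $-1$ on the other. Then $t^2=I$ and $tgt=-g$, so $z=-I$. Hence $\Pi$ is representable. A decidable set that violates the lemma would thus contradict Point 1 of Theorem 4.2. ∎

### 4.2. The Dependencies

Fix a presentation $\Pi$. Let $V$ consist of the variables $\bar x=x_0x_1x_2x_3$ and of a variable $a_{ij}$ for each $a\in\Sigma$ and all distinct $i,j\in\{0,1,2,3\}$, where $e_{ij}$ and $e_{ji}$ are identified. Let $F$ consist of the following functional dependencies, for all distinct $i,j,l$:

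- **(F1)** $x_i\,x_j\to a_{ij}$ for $a\in\Sigma$;
- **(F2)** $x_i\,a_{ij}\to x_j$ for $a\in\Sigma$;
- **(F3)** $a_{ij}\,b_{jl}\to c_{il}$ for $(a,b,c)\in T$;
- **(F4)** $e_{01}\,z_{01}\to x_0$.

Put $N=|F|$. Every variable occurs on some right-hand side, so $|V|\le N$.

A set of variables is a *key* if its closure under $F$ is $V$. By (F1), $\bar x$ is a key. Moreover, *every left-hand side extends to a key of four variables*. For (F1) and (F2), add the two members of $\bar x$ other than $x_i,x_j$. For (F3), add $x_i$ and the member other than $x_i,x_j,x_l$. For (F4), add $x_2,x_3$.

**Lemma 4.3.** *Let $\Pi$ be representable in dimension $d$, let $m\ge1$, and put $A=\mathbb F_3^{m\times d}$ and $n=|A|$. There are functions $\theta_f:A^2\to A$, for $f\in F$, such that exactly $n^4$ assignments $V\to A$ satisfy $w=\theta_f(u,v)$ for all $f=(uv\to w)$. For a fixed representation, their tables can be computed in time $O(n^5)$.*

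*Proof.* Choose $\bar x\in A^4$ freely and put $a_{ij}=x_j-x_iM_a$, using $i<j$ when $a=e$. Let $J$ be the resulting set of $n^4$ assignments. The sign convention for $e_{ij}$ does not affect functional dependencies.

Clearly (F1) and (F2) hold in $J$. So does (F3), since $c_{il}=b_{jl}+a_{ij}M_b$, and so does (F4), since $z_{01}-e_{01}=2x_0$. A key of four variables takes $n^4$ values on $J$, so every left-hand side takes all $n^2$ values. The projections of $J$ are therefore graphs of total functions $\theta_f$. By (F1), no assignment outside $J$ satisfies all equations. ∎

For a polymatroid $h$ on $V$ and a number $\lambda\ge\max_{v\in V}h(v)$, define
$$\varphi=\sum_{(uv\to w)\in F}h(w\mid uv)\qquad\text{and}\qquad\Delta=\varphi+\big(4\lambda-h(\bar x)\big).$$
Both summands of $\Delta$ are non-negative.

**Lemma 4.4.** *We have $h(V)\le4\lambda+2\varphi-\Delta$. For every $(uv\to w)\in F$, we have $h(V)\le h(uv)+2\lambda+\varphi$.*

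*Proof.* Deriving $V$ from a key $K$ uses each dependency at most once, so $h(V)\le h(K)+\varphi$. Apply this to $\bar x$ and to a four-variable key that contains $u,v$. ∎

### 4.3. The Collapsing Case

The uniform distribution on the solutions in Lemma 4.3 has $\Delta=0$ for $\lambda=\log n$. For a collapsing presentation, no distribution comes close to this.

**Lemma 4.5.** *Given a collapsing $\Pi$, one can compute an integer $C\ge1$ such that $\lambda\le C\Delta$ for all entropic $h$ on $V$ and all $\lambda\ge\max_vh(v)$.*

*Proof.* Find a rewriting of $z$ into $e$. From it we define below a finite sequence of AK steps that does not depend on $h$. Let $\mathcal K$ be the set of pairs $(h,\lambda)$ such that $h$ is a polymatroid on the extended ground set, $h$ satisfies the equations of these steps, and $h(v)\le\lambda$ for $v\in V$. We show that
$$\Delta=0\ \text{ implies }\ \lambda=0\quad\text{on }\mathcal K.\tag{2}$$

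This suffices. The set $\mathcal K$ is a rational polyhedral cone, so we can compute finitely many generators of it. As $\Delta\ge0$ on $\mathcal K$, (2) lets us choose $C$ with $\lambda\le C\Delta$ on all generators, and hence on $\mathcal K$. By Theorem 2.1, every pair $(h,\lambda)$ from the lemma extends to a member of $\mathcal K$.

So assume $\Delta=0$. Then $w\in\mathrm{cl}(uv)$ for all $(uv\to w)\in F$, and $h(X)=|X|\lambda$ for all $X\subseteq\bar x$. In what follows, $\{i,j,l\}=\{1,2,3\}$.

An *$i$-point* is an element $s$ with $h(s)\le\lambda$, $s\in\mathrm{cl}(x_0x_i)$, and $x_i\in\mathrm{cl}(x_0s)$. For such an $s$ and any $a\in\Sigma$, (F2) gives $x_i,x_j\in\mathrm{cl}(x_0sa_{ij})$. Therefore
$$h(s)=\lambda,\qquad h(sa_{ij})=2\lambda,\qquad h(x_0sa_{ij})=3\lambda.\tag{3}$$

For an $i$-point $s$ and a $j$-point $s'$, write $s\xrightarrow{a}s'$ if $s'\in\mathrm{cl}(sa_{ij})$. Two $i$-points are *parallel* if they have the same closure. Parallel points can replace each other at either end of an arrow. We establish four properties of arrows, where $s$ is an $i$-point and $s'$ is a $j$-point.

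*(A) If $s\xrightarrow{a}s'$ and $s\xrightarrow{a}s''$ for a $j$-point $s''$, then $s'$ and $s''$ are parallel.*

Apply (1) with $X=sa_{ij}$ and $Y=x_0x_j$. This gives $h(s's'')\le2\lambda+2\lambda-3\lambda=\lambda$.

*(B) If $s\xrightarrow{e}s'$, then $s'\xrightarrow{e}s$.*

By (3), $h(ss'e_{ij})=2\lambda=h(s'e_{ji})$, and $e_{ij}=e_{ji}$.

*(C) If $s\xrightarrow{a}s'\xrightarrow{b}s''$ for an $l$-point $s''$ and $(a,b,c)\in T$, then $s\xrightarrow{c}s''$.*

Put $X=sa_{ij}b_{jl}$ and $Y=x_0x_ix_l$. By (F3) and (F1), both closures contain $s$, $c_{il}$, and $s''$. Also $\bar x\subseteq\mathrm{cl}(XY)$. So (1) gives $h(sc_{il}s'')\le3\lambda+3\lambda-4\lambda=h(sc_{il})$.

*(D) Let $s\xrightarrow{a}s'$ and $(a,b,c)\in T$. The AK step for $X=s'b_{jl}$, $Y=x_0x_l$, $Z=sc_{il}$ yields an $l$-point $t$ with $s'\xrightarrow{b}t$.*

We have $h(X)=h(Y)=h(Z)=2\lambda$. Moreover,
$$\mathrm{cl}(XY)=\mathrm{cl}(x_0x_jx_l),\quad\mathrm{cl}(XYZ)=\mathrm{cl}(\bar x),\quad XZ\subseteq\mathrm{cl}(sa_{ij}b_{jl}),\quad YZ\subseteq\mathrm{cl}(x_0x_ix_l).$$
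Hence $h(XY)=3\lambda$ and $h(XY\mid Z)=2\lambda$, while $h(X\mid Z)\le\lambda$ and $h(Y\mid Z)\le\lambda$.

The AK equations now give $h(t)=h(XY)-h(XY\mid t)=\lambda$. They also give $h(Xt)\le2\lambda$ and $h(Yt)\le2\lambda$, so $t\in\mathrm{cl}(X)\cap\mathrm{cl}(Y)$. Finally, $h(x_0\mid t)\ge h(x_0\mid X)=\lambda$ by (3). Thus $h(x_0t)\ge2\lambda=h(x_0x_lt)$, that is, $x_l\in\mathrm{cl}(x_0t)$. This proves (D).

We now let words act on triples of points. A *state* is a triple $(s_1,s_2,s_3)$ in which $s_i$ is an $i$-point and $s_i\xrightarrow{e}s_j$ for all $i\ne j$. By (F1)–(F3), $(e_{01},e_{02},e_{03})$ is a state.

Given a state $s$ and a letter $b$, apply (D) three times. Start from $s_1\xrightarrow{e}s_2$ and use the triples $(e,b,b)$, $(b,e,b)$, and $(e,e,e)$ in turn. This yields points
$$s_2\xrightarrow{b}t_3\xrightarrow{e}t_1\xrightarrow{e}t_2.$$
By (B) and (C), $(t_1,t_2,t_3)$ is a state. By (C), $s_i\xrightarrow{b}t_j$ implies both $s_i\xrightarrow{b}t_l$ and $s_l\xrightarrow{b}t_j$. These moves lead from the pair $(2,3)$ to all six pairs, so $s_i\xrightarrow{b}t_j$ for all $i\ne j$.

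Starting from $(e_{01},e_{02},e_{03})$ for the empty word, construct in this way a state $s^\alpha$ for every prefix $\alpha$ of a word in the rewriting. These are the AK steps that define $\mathcal K$.

Consider a rewriting step between $\alpha ab\beta$ and $\alpha c\beta$. By (C) and (A), the states $s^{\alpha ab}$ and $s^{\alpha c}$ are componentwise parallel. By (A) and induction along $\beta$, so are $s^{\alpha ab\beta}$ and $s^{\alpha c\beta}$. It follows that $s^z_1$ and $s^e_1$ are parallel.

Both $z_{01}$ and $e_{01}$ are 1-points, and (F3) gives $e_{02}\xrightarrow{z}z_{01}$ and $e_{02}\xrightarrow{e}e_{01}$. By (A), they are parallel to $s^z_1$ and $s^e_1$, respectively, and thus to each other. Now (F4) and (F2) give $x_0,x_1\in\mathrm{cl}(e_{01})$. Hence $2\lambda\le\lambda$, which proves (2). ∎

## 5. Comparing Answer Counts

Functional dependencies are not available as constraints in our setting. We instead build a query that gains answers whenever they are violated.

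**Proposition 5.1.** *From $\Pi$ one can compute quantifier-free CQs $p$ and $r$ with the same answer variables, over a unary symbol $A$ and ternary symbols, such that the following hold. Here $n=|A^D|$.*

1. *$\#r(D)$ can be computed in time $O(\|D\|)$, and all answers to $p$ are tuples over $A^D$.*
2. *If $\Pi$ is collapsing and $C$ is as in Lemma 4.5, then $\#r(D)\ge n^{1/C}\cdot\#p(D)$ for all $D$.*
3. *If $\Pi$ is representable in dimension $d$, then for each $m\ge1$ one can construct in time $O(n^5)$ a database $D_m$ with $n=3^{dm}$ such that*
$$\#p(D_m)=\#r(D_m)=n^{4N+4}\qquad\text{and}\qquad\#(p\wedge r)(D_m)\le n^{4N+3}.$$

*Proof.* Take a ternary symbol $R_f$ for each $f\in F$, and put
$$p_0(V)=\bigwedge_{v\in V}A(v)\wedge\bigwedge_{f=(uv\to w)}R_f(u,v,w),\qquad r_f=\bigwedge_{i=1}^{N+2}R_f(u,v,w_i).$$
Let $r$ be the variable-disjoint conjunction of all $r_f$, followed by $2N+4$ atoms $A(y)$ on fresh variables. It has $N^2+6N+4$ variables, whereas $p_0^{N+1}$ has at most $N^2+N$. Let $p$ be $p_0^{N+1}$, placed on an initial segment of the variables of $r$, with every remaining variable equated with the first one.

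*Point 1.* Let $\deg_f(a,b)$ be the number of facts $R_f(a,b,\cdot)$. Then
$$\#r(D)=n^{2N+4}\prod_{f\in F}\sum_{a,b}\deg_f(a,b)^{N+2}.$$
After radix sorting, this can be evaluated in linear time. The claim about $p$ is immediate.

*Point 2.* We may assume that $p_0$ has an answer. Let $h$ be the entropy function of a uniformly random answer to $p_0$, and let $\lambda=\log n$. Then $\log\#p(D)=(N+1)h(V)$.

For $f=(uv\to w)$, sample $(u,v)$ and then $N+2$ conditionally independent copies of $w$. The result is an answer to $r_f$, so $\log\#r_f(D)\ge h(uv)+(N+2)\,h(w\mid uv)$. Using both parts of Lemma 4.4, we obtain
$$\begin{aligned}\log\#r(D)&\ge4\lambda+\sum_{(uv\to w)\in F}\big(h(uv)+2\lambda\big)+(N+2)\varphi\\&\ge4\lambda+N\,h(V)+2\varphi\\&\ge(N+1)\,h(V)+\Delta.\end{aligned}$$
By Lemma 4.5, $\Delta\ge(\log n)/C$.

*Point 3.* Interpret $A$ as in Lemma 4.3 and $R_f$ as the graph of $\theta_f$. Then $p_0$ has $n^4$ answers and each $r_f$ has $n^2$, which gives the two equalities. The last two components of an answer to $p$ coincide. This is true of exactly a $1/n$ fraction of the answers to $r$. ∎

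## 6. Proofs of Theorems 3.2, 3.3, and 3.4

The first two theorems follow from one lemma.

**Lemma 6.1.** *For $\mathbb L\in\{\mathbb U,\mathbb O\}$, there is a computable map $(\Pi,k)\mapsto Q_{\Pi,k}\in\mathbb L$, defined for $k\ge 2$, with $\|Q_{\Pi,k}\|\ge k$ and the following properties.*

1. *If $\Pi$ is collapsing, then $Q_{\Pi,k}$ has a deterministic approximation scheme with running time $O(\|D\|\cdot\varepsilon^{-b})$ for some $b$.*
2. *If $\Pi$ is representable, then $k$-Clique on graphs with $n_0$ vertices can be decided in time $O(n_0^5)$ with one request for a $\frac14$-approximation of $\#Q_{\Pi,k}(D)$.*

*In each case, the algorithm and all constants can be computed from $\Pi$ and $k$.*

### 6.1. Unions of Two CQs

For $\mathbb L=\mathbb U$, take $p$ and $r$ from Proposition 5.1 and put
$$Q_{\Pi,k}=r\vee(p\wedge\kappa_k).$$

**Upper Bound.** Let $\Pi$ be collapsing. Compute $n=|A^D|$ and $\#r(D)$. If $n\ge\varepsilon^{-C}$, return $\#r(D)$. This is correct because $\#p(D)\le\varepsilon\cdot\#r(D)$.

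Otherwise, tabulate the facts over $A^D$ and try all assignments of the variables of the query into $A^D$. This finds all answers to $p\wedge\kappa_k$ that are not answers to $r$. Adding their number to $\#r(D)$ gives the exact count. Since $n<\varepsilon^{-C}$, the total time is $O(\|D\|+\varepsilon^{-b})$ for a computable $b$.

**Lower Bound.** Let $\Pi$ be representable, and find a representation by search. Given a graph $G$ with $n_0$ vertices, choose the least $m\ge2$ with $n=3^{dm}\ge n_0$. Then $9\le n\le3^{2d}n_0$. Identify the vertices of $G$ with elements of $A$, and obtain $D$ from $D_m$ by adding the edges of $G$ as symmetric $E$-facts.

Put $a=n^{4N+4}$. If $G$ has no $k$-clique, the count is $a$, and a $\frac14$-approximation is at most $\frac54a$. Otherwise the count is at least $(2-\frac1n)a\ge\frac{17}9a$, and a $\frac14$-approximation is at least $\frac{17}{12}a>\frac54a$. This proves Lemma 6.1 for $\mathbb U$.

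### 6.2. From UCQs to CQs under a Fixed Ontology

We first pass to the fixed schema $\mathbf T=\{A,E,R,S,Z\}$. Number the dependencies $f_1,\dots,f_N$, and replace each atom $R_{f_i}(u,v,w)$ with
$$R(y_0,u,v,w)\wedge S(y_0,y_1)\wedge\dots\wedge S(y_{i-1},y_i)\wedge Z(y_i),$$
where the $y_j$ are fresh quantified variables. On a $\mathbf T$-database, the relations $R_{f_i}$ defined in this way can be computed in linear time. Conversely, any choice of these relations can be realized using one $S$-path of length $N$. So both bounds carry over to the resulting UCQ $q=q_0\vee q_1$, whose answer variables we call $x_1,\dots,x_m$.

Next we remove disjunction and equality, using a selector variable in the style of [GP03]. The data schema $\mathbf S_0$ has, for each $P\in\mathbf T$, a symbol $P'$ with two more arguments. Write $\bar g=g_0g_1$. For all $P,U\in\mathbf T$, each $i\in\{0,1\}$, and each variable $u$ in $\bar u$, the ontology $\mathcal O_0$ contains
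$$P'(\bar g,\bar u)\to P^i(\bar g,g_i,\bar u)\wedge L^i(\bar g,g_i,u,u)\wedge U^i(\bar g,g_{1-i},g_0,\dots,g_0)\wedge L^i(\bar g,g_{1-i},u,g_0).$$

The CQ $q^*$ has answer variables $\bar g,x_1,\dots,x_m$ and a quantified variable $o$. It is the conjunction of two parts. To obtain part $i$:

1. copy $q_i$ on fresh quantified variables, and remove its equality atoms by identifying variables;
2. replace each atom $P(\bar y)$ with $P^i(\bar g,o,\bar y)$;
3. add $L^i(\bar g,o,x_j,y^i_j)$ for each $j$, where $y^i_j$ is the copy of $x_j$.

Put $Q_{\Pi,k}=(\mathcal O_0,\mathbf S_0,q^*)$.

For an $\mathbf S_0$-database $D$ and constants $\bar c=c_0c_1$, let $D_{\bar c}=\{P(\bar a) : P'(\bar c,\bar a)\in D\}$. In a match with $\bar g\mapsto\bar c$, the variable $o$ is sent to some $c_i$, and all $x_j$ are sent into $\mathrm{adom}(D_{\bar c})$. Part $1-i$ is then always satisfied, by sending its copied variables to $c_0$. If $c_0\ne c_1$, part $i$ is satisfied exactly by the answers to $q_i$ on $D_{\bar c}$. If $c_0=c_1$, it is always satisfied as well. Consequently,
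$$\#Q_{\Pi,k}(D)=\sum_{c_0\ne c_1}\#q(D_{c_0c_1})+\sum_c|\mathrm{adom}(D_{cc})|^m.$$

For the upper bound, approximate each term of the first sum for which $D_{\bar c}$ is non-empty, and compute the second sum exactly. For the lower bound, use a single pair $c_0\ne c_1$. This completes the proof of Lemma 6.1. ∎

### 6.3. Deriving the Theorems

*Proof of Theorem 3.2.* We distinguish two cases.

First suppose that for every $c$ there are a collapsing $\Pi$ and a $k$ with $\mu(Q_{\Pi,k})>c$. Collapsing is semi-decidable, so we can compute such a pair $(\Pi_c,k_c)$ from $c$. Let $\mathbb Q=\{Q_{\Pi_c,k_c} : c\in\mathbb N\}$. Then $\mu$ is unbounded on $\mathbb Q$.

Given any $Q\in\mathbb L$, compute $\mu(Q)$ and test whether $Q=Q_{\Pi_c,k_c}$ for some $c<\mu(Q)$. If so, compute the scheme from Point 1 of Lemma 6.1. This procedure halts on every $Q\in\mathbb L$, and it decides $\mathbb Q$. Its running time and the constants that it produces are therefore bounded by a computable function of $\|Q\|$. So Point 1 of the theorem holds.

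Otherwise, there is a $c$ such that $\mu(Q_{\Pi,k})\le c$ for all collapsing $\Pi$ and all $k$. For each $k$, the set $\{\Pi : \mu(Q_{\Pi,k})\le c\}$ is decidable and contains all collapsing presentations. By Lemma 4.1, it contains a representable $\Pi_k$, which we can compute from $k$ by search. The class $\mathbb Q=\{Q_{\Pi_k,k} : k\ge2\}$ is decidable, because $\|Q_{\Pi_k,k}\|\ge k$. The measure $\mu$ is bounded on it, and Point 2 of Lemma 6.1 is an fpt-reduction from Clique. ∎

*Proof of Theorem 3.3.* By (H2), fix a $k$ such that $k$-Clique cannot be decided in time $O(n^{5c})$. By Lemma 6.1, $Q_{\Pi,k}$ is of the first kind when $\Pi$ is collapsing, and of the second kind when $\Pi$ is representable. Now apply Lemma 4.1. ∎

*Proof of Theorem 3.4.* Take $p$ and $r$ from Proposition 5.1. The number of answers to $r^k\vee(p^k\wedge\kappa_k)$ is $\#r(D)^k$ if $\kappa_k$ fails in $D$. Otherwise it is
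$$\#r(D)^k+\#p(D)^k-\#(p\wedge r)(D)^k.$$
Since $p$ and $r$ are fixed for the class, these numbers can be computed in time polynomial in $\|D\|$ and $k$.

Let $\Pi$ be collapsing and $n=|A^D|$. If $n^k\ge\varepsilon^{-C}$, then $\#p(D)^k\le\varepsilon\cdot\#r(D)^k$, and we return $\#r(D)^k$. Otherwise we evaluate $\kappa_k$ by trying $n^k<\varepsilon^{-C}$ assignments, and return the exact count. As $C$ does not depend on $k$, this is a deterministic fully polynomial scheme.

If $\Pi$ is representable, the reduction from Section 6.1 applies with $a^k$ in place of $a$. So there is no FPTRAS under (H1). Lemma 4.1 concludes the proof. ∎

## 7. Conjunctive Queries Without Ontologies

We now prove Theorem 3.5. The role of the easy disjunct is taken over by those answers in which two answer variables $g$ and $g'$ have the same value.

Given $\Pi$, put $c=2N+5$. We use ternary symbols $S,L$ and 4-ary symbols $P,R_f$. Let
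$$\beta(g,V)=P(g,g,g,g)\wedge\bigwedge_{v\in V}S(g,v,v)\wedge\bigwedge_{f=(uv\to w)}R_f(g,u,v,w).$$
The answer variables of the CQ $q_\Pi$ are $g$, $g'$, the variables in $V$, a copy $V'=\{v' : v\in V\}$, two variables $w_{f,1},w_{f,2}$ for each $f\in F$, and $t_1,\dots,t_c$. Its conjuncts are:

- **(a)** $\beta(g,V)$, $\beta(g,V')$, and $L(g,t_i,g)$ for all $i$;
- **(b)** $S(g',v,v')$ for $v\in V$, and $R_f(g',u,v,w_{f,j})$ for $f=(uv\to w)$ and $j\in\{1,2\}$;
- **(c)** for all $i<j<l$,
$$\exists y_1y_2y_3\ \big(L(g',t_i,y_1)\wedge L(g',t_j,y_2)\wedge L(g',t_l,y_3)\wedge P(g',y_1,y_2,y_3)\big).$$

Theorem 3.5 follows from Lemma 4.1 and the next two lemmas.

**Lemma 7.1.** *If $\Pi$ is collapsing, then for some $\delta>0$, $q_\Pi$ has an approximation scheme with running time $O(n^{c-\delta}\varepsilon^{-2})$, where $n=|\mathrm{adom}(D)|$.*

*Proof.* Let $\Omega$ be the set of assignments to the answer variables that satisfy (a). It contains all answers. For a constant $\gamma$, let $J_\gamma$ be the set of assignments to $V$ that satisfy $\beta(\gamma,V)$, and let $B_\gamma=\{b : L(\gamma,b,\gamma)\in D\}$. The part $\Omega_\gamma$ of $\Omega$ in which $g=\gamma$ is a product set of size
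$$n^{2N+1}\cdot|J_\gamma|^2\cdot|B_\gamma|^c.$$

Suppose that $\Omega_\gamma$ is non-empty. Let $h$ be the entropy function of the uniform distribution on $J_\gamma$, and let $\lambda=\log n$. Consider the members of $\Omega_\gamma$ in which $g'=\gamma$ and both $V$ and $V'$ receive the same assignment $\alpha\in J_\gamma$. They satisfy the $S$-atoms of (b). They also satisfy (c), with all $y_i=\gamma$.

For $f=(uv\to w)$, let $d_f(\alpha)$ be the number of facts $R_f(\gamma,\alpha(u),\alpha(v),\cdot)$. The average of $\log d_f(\alpha)$ over $J_\gamma$ is at least $h(w\mid uv)$. By the inequality of arithmetic and geometric means, the number of answers in $\Omega_\gamma$ is at least
$$|B_\gamma|^c\sum_{\alpha\in J_\gamma}\prod_{f\in F}d_f(\alpha)^2\ \ge\ |B_\gamma|^c\cdot|J_\gamma|\cdot2^{2\varphi}.$$
By Lemmas 4.4 and 4.5, the fraction of answers in $\Omega_\gamma$ is therefore at least
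$$2^{2\varphi-h(V)}\,n^{-2N-1}\ \ge\ 2^{\Delta-4\lambda}\,n^{-2N-1}\ \ge\ n^{1/C-c}.$$
The same bound follows for $\Omega$.

The algorithm lists all $J_\gamma$ and $B_\gamma$, and tabulates the 4-ary relation defined in (c). This takes time $O(n^{|V|+1}+n^7)\subseteq O(n^{c-1})$. It then knows $|\Omega|$, and it returns 0 if $\Omega$ is empty. Otherwise it can sample from $\Omega$, and test whether a sample is an answer, in polylogarithmic time. By Chebyshev's inequality, $O(n^{c-1/C}\varepsilon^{-2})$ samples give an $\varepsilon$-approximation of the fraction of answers. We may take $\delta=1/(2C)$. ∎

**Lemma 7.2.** *Assume (H3). If $\Pi$ is representable, then for no $\delta>0$ can $\frac14$-approximations of $\#q_\Pi(D)$ be computed in randomized time $O(|\mathrm{adom}(D)|^{c-\delta})$.*

*Proof.* Let $H$ be a 3-uniform hypergraph with $n_0$ vertices. Take $A$ and the $\theta_f$ from Lemma 4.3 with $n_0\le n=|A|=O(n_0)$, and identify the vertices of $H$ with elements of $A$. Add a fresh constant $\gamma_0$ and a set $\Gamma$ of $n$ further fresh constants. For all $a,b,b'\in A$, $f\in F$, and $\gamma\in\Gamma$, the database $D$ contains
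$$P(\gamma_0,\gamma_0,\gamma_0,\gamma_0),\quad S(\gamma_0,a,a),\quad R_f(\gamma_0,a,b,\theta_f(a,b)),\quad L(\gamma_0,a,\gamma_0),$$
$$S(\gamma,a,b),\quad R_f(\gamma,a,b,b'),\quad L(\gamma,a,a).$$
It also contains $P(\gamma,a,b,b')$ whenever $\{a,b,b'\}$ is an edge of $H$.

By (a), every answer sends $g$ to $\gamma_0$, sends each of $V$ and $V'$ to one of the $n^4$ solutions from Lemma 4.3, and sends all $t_i$ into $A$. There are two possibilities for $g'$.

- If $g'=\gamma_0$, then (b) determines $V'$ and all $w_{f,j}$ from $V$, and (c) always holds. This gives $n^{c+4}$ answers.
- If $g'\in\Gamma$, then (b) only requires $w_{f,j}\in A$, and (c) says that $t_1,\dots,t_c$ form a clique of $H$. Each ordered $c$-clique thus gives $n\cdot n^8\cdot n^{2N}=n^{c+4}$ answers.

Hence $\#q_\Pi(D)=n^{c+4}(1+X)$, where $X$ is the number of ordered $c$-cliques of $H$. A $\frac14$-approximation reveals whether $X>0$. The database has $2n+1$ constants and is constructed in time $O(n^5)$. An algorithm as in the lemma would therefore contradict (H3). ∎

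## 8. Conclusions

Exact answer counting under guarded TGDs is governed by computable measures. We have seen that, under (H1), approximate counting at fixed accuracy is not, even for unions of two CQs and the empty ontology. The reason is that the asymptotic ratio of two answer counts determines whether a hard disjunct has to be evaluated at all.

Two questions remain. In Theorem 3.2, the degree of the polynomial in $1/\varepsilon$ depends on the query. Does the theorem also hold for FPTRASes, where Theorem 3.4 only gives undecidability for explicit families? And do Theorems 3.2 and 3.3 hold for equality-free queries over the full data schema, where Theorem 3.5 only gives undecidability at a sharp threshold?

## References

[ACJR21] M. Arenas, L. A. Croquevielle, R. Jayaram, and C. Riveros. When is approximate counting for conjunctive queries tractable? In *Proc. of STOC*, 2021.

[Bag26a] *Undecidability of bag query containment and unconditional linear information inequalities.* arXiv:2612.24918, 2026.

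[Bag26b] *Diophantus strikes back: Undecidability of bag containment.* arXiv:2612.33121, 2026.

[BBFP20] M. Bamiloshin, A. Ben-Efraim, O. Farràs, and C. Padró. Common information, matroid representation, and secret sharing for matroid ports. arXiv:2002.08108, version of February 2020.

[BDF+20] P. Barceló, V. Dalmau, C. Feier, C. Lutz, and A. Pieris. The limits of efficiency for open- and closed-world query evaluation under guarded TGDs. In *Proc. of PODS*, 2020.

[BŽ20] A. A. Bulatov and S. Živný. Approximate counting CSP seen from the other side. *ACM Trans. Comput. Theory*, 12(2), 2020.

[CHKX06] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 72(8), 2006.

[CM16] H. Chen and S. Mengel. Counting answers to existential positive queries: A complexity classification. In *Proc. of PODS*, 2016.

[DRW19] H. Dell, M. Roth, and P. Wellnitz. Counting answers to existential questions. In *Proc. of ICALP*, 2019.

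[FGRZ22] J. Focke, L. A. Goldberg, M. Roth, and S. Živný. Approximately counting answers to conjunctive queries with disequalities and negations. In *Proc. of PODS*, 2022. arXiv:2103.12468.

[FGRZ24] J. Focke, L. A. Goldberg, M. Roth, and S. Živný. Counting answers to unions of conjunctive queries: Natural tractability criteria and meta-complexity. In *Proc. of PODS*, 2024. arXiv:2311.10634.

[FLP23] C. Feier, C. Lutz, and M. Przybyłko. Answer counting under guarded TGDs. *Log. Methods Comput. Sci.*, 19(3), 2023. arXiv:2101.03058.

[GL84] Y. Gurevich and H. R. Lewis. The word problem for cancellation semigroups with zero. *J. Symb. Log.*, 49(1), 1984.

[GP03] G. Gottlob and C. H. Papadimitriou. On the complexity of single-rule datalog queries. *Inf. Comput.*, 183(1), 2003.

[Gur66] Y. Gurevich. The word problem for certain classes of semigroups. *Algebra i Logika*, 5, 1966.

[IR95] Y. E. Ioannidis and R. Ramakrishnan. Containment of conjunctive queries: Beyond relations as sets. *ACM Trans. Database Syst.*, 20(3), 1995.

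[Kha83] O. Kharlampovich. The universal theory of the class of finite nilpotent groups is undecidable. *Mat. Zametki*, 33(4), 1983.

[KM99] S. Krstić and J. McCool. Presenting $GL_n(k\langle T\rangle)$. *J. Pure Appl. Algebra*, 141(2), 1999.

[KR11] S. Kopparty and B. Rossman. The homomorphism domination exponent. *Eur. J. Comb.*, 32(7), 2011.

[KY22] L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

[LVW18] A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *Proc. of SODA*, 2018.

[MMRV02] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.*, 2(2), 2002.

[Slo81] A. M. Slobodskoi. Undecidability of the universal theory of finite groups. *Algebra i Logika*, 20(2), 1981.

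[Yas25] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302, 2025.
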